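# A Short Analysis of the Primal-Dual Method for Off-Policy Learning in CMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang and Wen introduced the DPDL algorithm for offline Constrained Markov Decision Processes (CMDPs). Their main theorem states that it finds an $\mathcal O(\epsilon)$-optimal policy with zero constraint violation from $\tilde{\mathcal O}\big(\frac{\min\{|\mathcal S||\mathcal A|,|\mathcal S|+I\}C^*}{\varphi^2(1-\gamma)^4\epsilon^2}\big)$ samples. Here $I$ is the number of constraints, $C^*$ is the concentrability coefficient and $\varphi$ is the Slater margin. We give a short, self-contained proof. All the randomness of the iteration is collected in one scalar martingale, which is evaluated only at the vertices of the dual domain. The proof uses neither vector concentration nor LP duality. We also settle the role of the initial point, which the theorem leaves unspecified. An explicit choice gives the stated iteration count, including its logarithmic factor, whereas the choice suggested in the original paper needs one more logarithm in the worst case.

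## 1 Introduction

Safe reinforcement learning seeks a policy that earns a high reward while meeting given safety requirements. The standard model is a CMDP $(\mathcal S,\mathcal A,\mathbb P,r,u,\gamma,\rho_0)$ with $S$ states, $A\ge2$ actions, transition kernel $\mathbb P$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho_0$. The reward $r$ and the utilities $u_1,\dots,u_I$ take values in $[-1,1]$. The problem is

$$
\max_\pi\ J(\pi):=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)\quad\text{s.t.}\quad J_i^u(\pi):=\mathbb E_\pi\sum_{t\ge0}\gamma^tu_i(s_t,a_t)\ge0,\quad i\in[I]. \tag{1}
$$

For the case where only offline data are available, Chen, Zhang and Wen [4] proposed the Deviation-controlled Primal-Dual Learning (DPDL) algorithm. The proof of their main result [4, Theorem 4.1] occupies their Appendices B–E. It bounds a duality gap through eight martingale estimates, using a vector inequality derived from the matrix Freedman inequality. It then converts the gap into a policy guarantee by means of a lemma on optimal dual solutions from [2] and a perturbation bound for occupancy measures.

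In this paper, we prove that theorem by a more direct argument. Its analytic content comes from the inequality

$$
e^z\le1+z+z^2\qquad(|z|\le1). \tag{2}
$$

The minimax lower bound and the asynchronous and adaptive variants in [4] are separate results and are not treated here.

**Main Contribution.**

- We replace the eight estimates by one. Against a fixed dual point, the sampled gap and the second-order terms of all three updates form a single scalar sequence, whose size does not depend on $S$, $A$ or $I$. The gap is affine in the dual point, so a union bound over $2^S(I+1)$ vertices suffices.
- We obtain optimality and exact safety from the Bellman equation and a mixture with the Slater policy. The dual-solution lemma and the perturbation bound are not needed.
- We repair a gap concerning the initial point. The theorem holds as stated for an explicit start built from the data. For the start suggested in [4], it holds with one more logarithm, and a deterministic example shows that this logarithm is necessary.

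**Related Work.** The closest work is [4], and we know of no other proof of its theorem. Later primal-dual methods for offline CMDPs [6, 7, 11] use different algorithms, designed for function approximation. The tightening of the constraints comes from Bai et al. [2], and the mixed comparator in Appendix C is the one used in [4].

The individual tools below are known. Testing the gap against the value function of the output policy is due to Cheng et al. [5, Proposition 4]. Ko, Tewari and Hong [7] use value functions of Lagrangian rewards to obtain near-feasible policies. A union bound over sign vectors is the classical route to $\ell_1$ deviation bounds [10], and Ozdaglar et al. [9] test the flow constraint against sign functions. Lemma A.1 is a form of Freedman's inequality, proved as in [3], and Lemma B.1 is the usual two-step analysis of entropic mirror descent [8, Chapter 28]. We include both proofs.

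## 2 Problem setup

Write $H=1/(1-\gamma)$ and $\mathcal N=\min\{SA,S+I\}$, so that $\mathcal N\ge S$. Products, quotients, functions and inequalities of vectors are taken coordinatewise, with $0/0=0$ and $c/0=\infty$ for $c>0$. An unindexed sum runs over all coordinates.

### 2.1 LP formulation

The occupancy measure of a policy $\pi$ is $\nu^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s,a_t=a)$. It has mass $H$, and $J(\pi)=\langle r,\nu^\pi\rangle$, $J_i^u(\pi)=\langle u_i,\nu^\pi\rangle$. The occupancy measures are exactly the vectors $\nu\ge0$ with

$$
\sum_a\nu(s',a)=\rho_0(s')+\gamma\sum_{s,a}\mathbb P(s'|s,a)\nu(s,a)\qquad\text{for all }s'; \tag{3}
$$

see [1]. In particular, they form a convex set.

### 2.2 Offline data and coverage

The assumptions are those of [4].

**Assumption 2.1.** The data are independent tuples $(s,a,s',r,\mathbf u)$ with $(s,a)\sim\mu$ and $s'\sim\mathbb P(\cdot|s,a)$, where $\mu$ is unknown. The observed reward and utilities lie in $[-1,1]$ and have conditional means $r(s,a)$ and $u_i(s,a)$. Independent draws from $\rho_0$ are available.

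For $\psi\ge1$, let

$$
D(\psi)=\Big\{\nu\ge0:\ \frac\nu\mu\le\psi H,\ \ \sum\frac\nu\mu\le\mathcal N\psi H\Big\},\qquad \Pi(\psi)=\{\pi:\nu^\pi\in D(\psi)\}.
$$

**Assumption 2.2.** For some finite $\psi$, the class $\Pi(\psi)$ contains an optimal policy $\pi^*$ of (1). The least such $\psi$ is denoted by $C^*$.

### 2.3 Conservative constraints

A policy is *safe* if it satisfies the constraints of (1).

**Assumption 2.3.** For a known $\varphi>0$, some $\tilde\pi\in\Pi(C^*)$ has $J_i^u(\tilde\pi)\ge\varphi H$ for all $i$.

Necessarily $\varphi\le1$. Given an accuracy $\epsilon\in(0,H/10]$, put $\kappa=5\varphi\epsilon$ and $u_i^\kappa=u_i-\kappa/H$. Observed utilities are shifted in the same way. Then $|u_i^\kappa|\le3/2$ and $\langle u_i^\kappa,\nu^\pi\rangle=J_i^u(\pi)-\kappa$.

## 3 The DPDL algorithm

We recall the algorithm with the parameters of [4]. Fix $\psi\ge1$ and $\delta\in(0,1)$, and abbreviate

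$$
n=\mathcal N\psi,\qquad B=\frac H\varphi,\qquad \beta=\frac{\epsilon}{100BH}\le10^{-3},\qquad\varsigma=\frac\beta{2n}.
$$

The first stage computes the empirical distribution $\hat\mu_0$ of $N_e\ge512\,n\beta^{-2}\log(6SA/\delta)$ state-action pairs and sets $\hat\mu=\max\{\hat\mu_0,\varsigma\}$. For the analysis, let $W=\operatorname{diag}(\mu/\hat\mu)$.

The second stage works with the Lagrangian

$$
\mathcal L(V,\lambda,\nu)=\langle\rho_0,V\rangle+\sum_{s,a}\nu(s,a)\Big(r(s,a)+\langle\lambda,u^\kappa(s,a)\rangle+\gamma\sum_{s'}\mathbb P(s'|s,a)V(s')-V(s)\Big)
$$

and the domains

$$
\mathcal V=\Big\{V\in\mathbb R^S:\|V\|_\infty\le8H\Big(1+\frac2\varphi\Big)\Big\},\qquad\Lambda=\Big\{\lambda\in\mathbb R^I_{\ge0}:\|\lambda\|_1\le\frac8\varphi\Big\},
$$

$$
\mathcal X=\Big\{x\ge0:\ \frac x{\hat\mu}\le\psi H,\ \ \sum\frac x{\hat\mu}\le nH,\ \ \sum x\le4H\Big\}.
$$

A fresh sample $\zeta_t=(s_t^0,s_t,a_t,s_t',r_t,\mathbf u_t)$ with $s_t^0\sim\rho_0$ gives the following unbiased estimate of $\mathcal L(V,\lambda,Wx)$:

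$$
\widehat{\mathcal L}_t(V,\lambda,x)=V(s_t^0)+\frac{x(s_t,a_t)}{\hat\mu(s_t,a_t)}\Big(r_t+\langle\lambda,\mathbf u_t^\kappa\rangle+\gamma V(s_t')-V(s_t)\Big).
$$

On $\mathcal V\times\Lambda$ we have $\|V\|_\infty\le24B$. Hence the large parentheses in $\mathcal L$ and $\widehat{\mathcal L}_t$ are bounded in absolute value by

$$
1+12/\varphi+48B\le61B. \tag{4}
$$

Let $\ell_I=\log\max\{I,2\}$ and $\ell_\psi=\log\max\{\psi,2\}$. The stepsizes, written $\eta_t/\alpha_V$, $\eta_t/\alpha_\lambda$ and $\eta_t/\alpha_x$ in [4], are

$$
h_V=\frac1\varphi\sqrt{\frac S{\psi T}},\qquad h_\lambda=\frac1H\sqrt{\frac{\ell_I}{\psi T}},\qquad h_x=\frac1B\sqrt{\frac{\ell_\psi}{nT}}. \tag{5}
$$

Finally, let $\mathrm{KL}(z\|y)=\sum\big(z\log(z/y)-z+y\big)$.

**Algorithm 1 (DPDL [4]).**

1. Compute $\hat\mu$. Set $V^1=0$ and $\lambda^1=\mathbf 1/(\varphi I)$, and choose $x^1\in\mathcal X$.
2. For $t=1,\dots,T-1$, let $(g_V^t,g_\lambda^t,g_x^t)=\nabla\widehat{\mathcal L}_t(V^t,\lambda^t,x^t)$ and update
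$$
\begin{aligned}
V^{t+1}&=\operatorname{Proj}_{\mathcal V}(V^t-h_Vg_V^t),\\
\lambda^{t+1}&=\arg\min_{\lambda\in\Lambda}\big\{h_\lambda\langle g_\lambda^t,\lambda\rangle+\mathrm{KL}(\lambda\|\lambda^t)\big\},\\
x^{t+1}&=\arg\min_{x\in\mathcal X}\big\{-h_x\langle g_x^t,x\rangle+\mathrm{KL}(x\|x^t)\big\}.
\end{aligned}
$$
3. Let $\bar V,\bar\lambda,\bar x$ be the averages of the $T$ iterates. Output $\bar\pi(a|s)=\bar x(s,a)/\sum_{a'}\bar x(s,a')$.

This description makes two small corrections to the printed one. First, the formula for $g_x$ in [4] interchanges $s$ and $s'$; we use the unbiased estimator that is intended there. Second, $\ell_I$ and $\ell_\psi$ replace $\log I$ and $\log\psi$, which degenerate at $I=1$ and as $\psi\downarrow1$. They agree for $I,\psi\ge2$.

We consider initial points of the form

$$
x^1=H\hat\mu\min\{1,\mathcal Nq\},
$$

where $q$ is a positive probability vector on $\mathcal S\times\mathcal A$. Such a point is positive and satisfies both ratio constraints of $\mathcal X$. Its mass is at most $H\sum(\hat\mu_0+\varsigma\mathcal Nq)\le2H$, so it is feasible. The *uniform start* $q\equiv\frac1{SA}$ is the example given in [4]. The *empirical start* is $q=\frac12\big(\hat\mu_0+\frac1{SA}\big)$.

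## 4 The sample complexity of DPDL

### 4.1 Main results

**Theorem 4.1.** *There is a universal constant $c_o$ with the following property. Let Assumptions 2.1–2.3 hold, and let $\psi\ge C^*$ and $\epsilon\in\big(0,\frac1{10(1-\gamma)}\big]$. Run Algorithm 1 from the empirical start with*

$$
T\ge c_o\frac{\mathcal N\psi\,\iota}{\varphi^2(1-\gamma)^4\epsilon^2},\qquad\iota=\log\frac{\psi SAI}\delta. \tag{6}
$$

*Then, with probability at least $1-\delta$,*

$$
J(\pi^*)-J(\bar\pi)\le17\epsilon\qquad\text{and}\qquad J_i^u(\bar\pi)\ge0\quad\text{for all }i\in[I].
$$

*The same holds for the uniform start after adding $\log^2(SA/\mathcal N)/\ell_\psi$ to $\iota$. For either start, $N_e+T=\tilde{\mathcal O}\big(\frac{\mathcal NC^*}{\varphi^2(1-\gamma)^4\epsilon^2}\big)$ samples suffice when $\psi=\mathcal O(C^*)$.*

**Remark 4.2.** The proof also gives [4, Remark 4.2]. Suppose that $\psi<C^*$ but $\tilde\pi\in\Pi(\psi)$, and let $\Delta$ be the suboptimality of the best safe policy in $\Pi(\psi)$. Then, with the same probability, $J(\pi^*)-J(\bar\pi)\le\Delta+17\epsilon$ and $J_i^u(\bar\pi)\ge-\varphi\Delta/6$ for all $i$.

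### 4.2 The analysis

From now on, $\iota$ denotes the value belonging to the chosen start. In both cases $\log2\le\ell_I,\ell_\psi\le\iota$. The first step controls the error of $\hat\mu$ and represents covered occupancy measures inside $\mathcal X$. It is proved in Appendix A.

**Proposition 4.3.** *With probability at least $1-\delta/3$ over the first stage, the following hold.*

1. *We have $\mu\le2\hat\mu$, and $\|Wx-x\|_1\le9\beta H$ for all $x\in\mathcal X$.*
2. *For every occupancy measure $\nu\in D(\psi)$, there is $x_\nu\in\mathcal X$ with $\|Wx_\nu-\nu\|_1\le\beta H$ and $\mathrm{KL}(x_\nu\|x^1)\le10H\sqrt{\iota\ell_\psi}$.*

The second step bounds the gap against one primal point and all dual points. It is proved in Appendix B.

**Theorem 4.4.** *Condition on a first stage with $\mu\le2\hat\mu$, and fix $x^\circ\in\mathcal X$ with $\mathrm{KL}(x^\circ\|x^1)\le10H\sqrt{\iota\ell_\psi}$. If $T$ is as in Theorem 4.1, then with probability at least $1-\delta/2$,*

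$$
\mathcal L(\bar V,\bar\lambda,Wx^\circ)-\mathcal L(V,\lambda,W\bar x)\le\frac\epsilon2\qquad\text{for all }(V,\lambda)\in\mathcal V\times\Lambda. \tag{7}
$$

For a fixed dual point, one sample of this gap has second moment $\mathcal O(\psi B^2H^2)$, with no factor $\mathcal N$. The budget (6) therefore pays for a union bound over $e^{\mathcal O(\mathcal N\iota)}$ dual points, which covers every vertex of $\mathcal V\times\Lambda$.

The last step, in Appendix C, substitutes a value function of $\bar\pi$ for $V$ in (7) and reads off Theorem 4.1.

## 5 A lower bound for the uniform start

The analysis in [4, Appendix C] takes $\sup_{x\in\mathcal X}\mathrm{KL}(x\|x^1)=\mathcal O(H\log\psi)$ for the uniform start. This omits a term $H\log(SA/\mathcal N)$. The following example, proved in Appendix D, shows that the omission affects the statement as well as its proof.

**Theorem 5.1.** *For every $A\ge10^{10}$, there is an instance with $S=1$, $I=3$, $\gamma=1/2$ and $\varphi=C^*=1$ with the following property. If Algorithm 1 runs from the uniform start with $\psi=3$, $\epsilon=1/5$ and $T\le(\log A)^2/38^2$, then its output is unsafe with probability one.*

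For these instances and fixed $\delta$, the threshold (6) is $\mathcal O(\log A)$. No universal $c_o$ can therefore make it valid for the uniform start, and the $\mathcal O(\log^2A)$ threshold that Theorem 4.1 gives for that start has the right order. The $\tilde{\mathcal O}$ sample complexity claimed in [4] is unaffected.

## Appendix A. Proof of Proposition 4.3

We begin with the only concentration inequality used in this paper. Let $\mathbb E_t$ denote expectation conditional on everything before step $t$.

**Lemma A.1.** *Let $X_1,\dots,X_K$ be adapted, with $|X_t|\le M$ and $\mathbb E_t|X_t|\le m$. For $b\in(0,1]$ and $\ell>0$, with probability at least $1-e^{-\ell}$,*

$$
\frac1K\sum_{t=1}^K(\mathbb E_tX_t-X_t)\le bm+\frac{M\ell}{bK}.
$$

*Proof.* Let $\theta=b/M$. By (2) and $\mathbb E_tX_t^2\le Mm$,

$$
\mathbb E_te^{-\theta X_t}\le1-\theta\,\mathbb E_tX_t+\theta bm\le e^{-\theta(\mathbb E_tX_t-bm)}.
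$$

Hence $\exp\big(\theta\sum_t(\mathbb E_tX_t-X_t-bm)\big)$ has mean at most $1$. Apply Markov's inequality. ∎

Apply the lemma to plus and minus the indicator of each state-action pair, with $K=N_e$, $M=1$, $m=\mu(s,a)$, $b=\beta$ and $\ell=\log(6SA/\delta)$. With probability at least $1-\delta/3$, we obtain $|\hat\mu_0-\mu|\le\beta\mu+\varsigma/256$ in every coordinate. Since $\hat\mu=\max\{\hat\mu_0,\varsigma\}$ and $2\varsigma=\beta/n$, this gives

$$
\mu\le2\hat\mu\qquad\text{and}\qquad|\hat\mu-\mu|\le\beta\Big(\mu+\frac1n\Big). \tag{8}
$$

**Proof of part 1.** For $x\in\mathcal X$, (8) gives

$$
\|Wx-x\|_1=\sum|\mu-\hat\mu|\frac x{\hat\mu}\le\beta\Big(2\sum x+\frac1n\sum\frac x{\hat\mu}\Big)\le9\beta H.
$$

**Proof of part 2.** Let $x_\nu=\hat\mu\,\nu/\mu$ where $\hat\mu>\varsigma$, and $x_\nu=0$ elsewhere. The two ratio constraints of $\mathcal X$ follow from $\nu\in D(\psi)$, and (8) gives $\sum x_\nu\le(1+2\beta)H\le2H$. Thus $x_\nu\in\mathcal X$. Moreover,

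$$
\|Wx_\nu-\nu\|_1=\sum_{\hat\mu=\varsigma}\mu\cdot\frac\nu\mu\le2\varsigma nH=\beta H.
$$

For the divergence, we have

$$
\mathrm{KL}(x_\nu\|x^1)\le2H+\sum x_\nu\log\frac{x_\nu}{x^1},\qquad\frac{x_\nu}{x^1}\le\psi\max\Big\{1,\frac1{\mathcal Nq}\Big\}.
$$

For the uniform start, the divergence is therefore at most $2H\big(1+\log\psi+\log(SA/\mathcal N)\big)$.

For the empirical start, $q\ge\hat\mu/2$ on the support of $x_\nu$. There $x_\nu/x^1\le\psi^2\big(1+\frac2{n\hat\mu}\big)$, so

$$
\mathrm{KL}(x_\nu\|x^1)\le2H+\sum x_\nu\Big(2\log\psi+\frac2{n\hat\mu}\Big)\le4H(1+\log\psi).
$$

Since $1+\log\psi\le\frac52\ell_\psi$, each bound is at most $10H\sqrt{\iota\ell_\psi}$ for the corresponding $\iota$. ∎

## Appendix B. Proof of Theorem 4.4

### B.1 A supporting lemma

**Lemma B.1.** *Let $\mathcal Y\subset\mathbb R^d_{\ge0}$ be compact and convex, let $y\in\mathcal Y$ be positive, and let $h>0$ satisfy $h\|g\|_\infty\le1$. Then $y^+=\arg\min_{z\in\mathcal Y}\{h\langle g,z\rangle+\mathrm{KL}(z\|y)\}$ is positive, and for all $z\in\mathcal Y$,*

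$$
\langle g,y-z\rangle\le\frac{\mathrm{KL}(z\|y)-\mathrm{KL}(z\|y^+)}h+h\langle y,g^2\rangle.
$$

*Proof.* For $\tilde y=ye^{-hg}$, we have

$$
\mathrm{KL}(z\|\tilde y)=\mathrm{KL}(z\|y)+h\langle g,z\rangle+\langle y,e^{-hg}-1\rangle. \tag{9}
$$

So $y^+$ minimizes $\mathrm{KL}(\cdot\|\tilde y)$ over $\mathcal Y$. It is positive because $\mathcal Y$ contains a positive point and $z\log z$ has slope $-\infty$ at $0$. First-order optimality gives

$$
\mathrm{KL}(z\|\tilde y)-\mathrm{KL}(z\|y^+)=\mathrm{KL}(y^+\|\tilde y)+\langle z-y^+,\log(y^+/\tilde y)\rangle\ge0.
$$

Substitute (9) and bound $e^{-hg}-1\le-hg+h^2g^2$ by (2). ∎

Since Euclidean projection is nonexpansive, the $V$-update likewise satisfies, for $V\in\mathcal V$,

$$
\langle g_V^t,V^t-V\rangle\le\frac{\|V^t-V\|_2^2-\|V^{t+1}-V\|_2^2}{2h_V}+\frac{h_V}2\|g_V^t\|_2^2. \tag{10}
$$

### B.2 A pathwise bound

For the analysis only, draw one more sample $\zeta_T$ and perform step $T$. Put $\tau=\sqrt{n\iota/T}$. The condition on $T$ says that $\tau BH\le\epsilon/\sqrt{c_o}$. Taking $c_o\ge12200^2$ ensures

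$$
61\tau\le n\varsigma\le1. \tag{11}
$$

Below, $\lesssim$ hides absolute constants that do not depend on $c_o$. It suffices to show that the left side of (7) is $\lesssim\tau BH$, and then to enlarge $c_o$.

Write $\hat\mu_t=\hat\mu(s_t,a_t)$, $p_t=x^t(s_t,a_t)/\hat\mu_t$ and $p_t^\circ=x^\circ(s_t,a_t)/\hat\mu_t$. The three constraints of $\mathcal X$, together with $\mu\le2\hat\mu$, give

$$
p_t,\,p_t^\circ\le\psi H,\qquad\mathbb E_t\frac{p_t}{\hat\mu_t}\le2nH,\qquad\mathbb E_tp_t,\ \mathbb E_tp_t^\circ\le8H. \tag{12}
$$

The vector $g_x^t$ is supported on $(s_t,a_t)$. By (4) and (5),

$$
\begin{aligned}
\|g_V^t\|_2&\le1+2p_t,&\quad\|g_\lambda^t\|_\infty&\le\tfrac32p_t,&\quad\|g_x^t\|_\infty&\le61B/\hat\mu_t,\\
h_V&\le\frac{2\tau}{\varphi\psi},&h_\lambda&\le\frac\tau{H\psi},&h_x&\le\frac\tau{Bn}.
\end{aligned} \tag{13}
$$

Thus $h_\lambda\|g_\lambda^t\|_\infty\le1$ and $h_x\|g_x^t\|_\infty\le1$ by (11) and (12). Lemma B.1 therefore applies to both entropic updates.

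Fix $(V,\lambda)\in\mathcal V\times\Lambda$, and define

$$
\begin{aligned}
Q_t&=\tfrac12h_V\|g_V^t\|_2^2+h_\lambda\langle\lambda^t,(g_\lambda^t)^2\rangle+h_x\langle x^t,(g_x^t)^2\rangle,\\
X_t&=\widehat{\mathcal L}_t(V^t,\lambda^t,x^\circ)-\widehat{\mathcal L}_t(V,\lambda,x^t)-Q_t.
\end{aligned}
$$

Because $\widehat{\mathcal L}_t$ is affine in $(V,\lambda)$ and affine in $x$,

$$
X_t+Q_t=\langle g_V^t,V^t-V\rangle+\langle g_\lambda^t,\lambda^t-\lambda\rangle-\langle g_x^t,x^t-x^\circ\rangle.
$$

Apply (10) and Lemma B.1, and sum over $t$. The distances telescope, leaving

$$
\sum_{t=1}^TX_t\le\frac{\|V\|_2^2}{2h_V}+\frac{\mathrm{KL}(\lambda\|\lambda^1)}{h_\lambda}+\frac{\mathrm{KL}(x^\circ\|x^1)}{h_x}.
$$

The three numerators are at most $S(24B)^2$, $(1+8\log(8I))/\varphi$ and $10H\sqrt{\iota\ell_\psi}$. Substituting (5) yields

$$
\frac1T\sum_{t=1}^TX_t\lesssim BH\sqrt{\frac{S\psi}T}+B\sqrt{\frac{\ell_I\psi}T}+BH\sqrt{\frac{n\iota}T}\lesssim\tau BH. \tag{14}
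$$

### B.3 Concentration at the vertices

By (13) and $1+p_t\le2\psi H$,

$$
0\le Q_t\lesssim\frac\tau{\varphi\psi}(1+p_t)^2+\frac\tau{H\psi}\cdot\frac{p_t^2}\varphi+\frac\tau{Bn}\cdot\frac{B^2p_t}{\hat\mu_t}\lesssim\tau B\Big(1+p_t+\frac{p_t}{n\hat\mu_t}\Big).
$$

Using (12) for the mean, and (11) with $\hat\mu_t\ge\varsigma$ for the pointwise bound, we get

$$
\mathbb E_tQ_t\lesssim\tau BH,\qquad Q_t\lesssim B(1+p_t). \tag{15}
$$

Together with (4), this gives $|X_t|\lesssim B(1+p_t+p_t^\circ)$. By (12), Lemma A.1 applies to $(X_t)$ with $M\lesssim\psi BH$ and $m\lesssim BH$.

The polytope $\mathcal V\times\Lambda$ is a cube times a simplex, so it has $2^S(I+1)$ vertices. Take $b=\tau$ and $\ell=\log\big(2^{S+1}(I+1)/\delta\big)\le4\mathcal N\iota$. With probability at least $1-\delta/2$, simultaneously for all vertices $(V,\lambda)$,

$$
\frac1T\sum_{t=1}^T(\mathbb E_tX_t-X_t)\lesssim\tau BH+\frac{\psi BH\cdot\mathcal N\iota}{\tau T}=2\tau BH. \tag{16}
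$$

Finally, since $\widehat{\mathcal L}_t$ is unbiased,

$$
\mathcal L(\bar V,\bar\lambda,Wx^\circ)-\mathcal L(V,\lambda,W\bar x)=\frac1T\sum_{t=1}^T(\mathbb E_tX_t+\mathbb E_tQ_t).
$$

By (14)–(16), this is $\lesssim\tau BH$ at every vertex. The left side is affine in $(V,\lambda)$, so the same bound holds on all of $\mathcal V\times\Lambda$. ∎

## Appendix C. Proof of Theorem 4.1

**The comparator.** Let $\theta=5\epsilon/H\le\frac12$ and $\nu^\circ=(1-\theta)\nu^{\pi^*}+\theta\nu^{\tilde\pi}$. By convexity, $\nu^\circ$ is an occupancy measure in $D(\psi)$. It satisfies $\langle u_i,\nu^\circ\rangle\ge\theta\varphi H=\kappa$ and $\langle r,\nu^\circ\rangle\ge J(\pi^*)-2\theta H$. The terms of $\mathcal L(V,\lambda,\nu^\circ)$ that involve $V$ cancel by (3), so

$$
\mathcal L(\bar V,\bar\lambda,\nu^\circ)\ge J(\pi^*)-10\epsilon. \tag{17}
$$

Take $x^\circ=x_{\nu^\circ}$, which depends on the data only through the first stage. With probability at least $1-\delta$, both Proposition 4.3 and (7) hold. The rest of the proof takes place on this event.

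**The reward.** For $\lambda\in\Lambda$, let $V_\lambda$ be the value function of $\bar\pi$ for the reward $r+\langle\lambda,u^\kappa\rangle$. Then $\|V_\lambda\|_\infty\le H(1+12/\varphi)$, so $V_\lambda\in\mathcal V$. Since $\bar x(s,\cdot)$ is proportional to $\bar\pi(\cdot|s)$, the Bellman equation makes the sum over $a$ in $\mathcal L(V_\lambda,\lambda,\bar x)$ vanish for every $s$. Hence

$$
\mathcal L(V_\lambda,\lambda,\bar x)=\langle\rho_0,V_\lambda\rangle=J(\bar\pi)+\sum_i\lambda_i\big(J_i^u(\bar\pi)-\kappa\big).
$$

Use (7) at $(V_\lambda,\lambda)$, and replace $W\bar x$ by $\bar x$ and $Wx^\circ$ by $\nu^\circ$. By (4) and Proposition 4.3, the two replacements together cost at most $61B\cdot10\beta H=6.1\epsilon$. With (17), we obtain

$$
J(\bar\pi)+\sum_i\lambda_i\big(J_i^u(\bar\pi)-\kappa\big)\ge J(\pi^*)-17\epsilon\qquad\text{for all }\lambda\in\Lambda. \tag{18}
$$

The choice $\lambda=0$ proves the reward bound.

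**The constraints.** Suppose that $v:=-\min_iJ_i^u(\bar\pi)>0$. Put weight $8/\varphi$ on a worst constraint in (18). Since $8\kappa/\varphi=40\epsilon$,

$$
J(\bar\pi)-J(\pi^*)\ge\frac{8v}\varphi+23\epsilon. \tag{19}
$$

On the other hand, $(\varphi H\nu^{\bar\pi}+v\nu^{\tilde\pi})/(\varphi H+v)$ is the occupancy measure of a safe policy, so its reward is at most $J(\pi^*)$. Rearranging,

$$
J(\bar\pi)-J(\pi^*)\le\frac v{\varphi H}\big(J(\pi^*)-J(\tilde\pi)\big)\le\frac{2v}\varphi. \tag{20}
$$

This contradicts (19), so $\bar\pi$ is safe. ∎

For Remark 4.2, build $\nu^\circ$ from the best safe policy in $\Pi(\psi)$ in place of $\pi^*$. The right sides of (17)–(19) decrease by $\Delta$, and (20) is unchanged. This gives the stated reward bound and $6v/\varphi\le\Delta$.

## Appendix D. Proof of Theorem 5.1

Take one state and $r\equiv0$. For each $i$, let $u_i(1)=1$ and $u_i(a)=-1$ for $a\ne1$. Let $\mu$ be the point mass on action $1$. Always playing action $1$ is optimal and shows that $\varphi=C^*=1$.

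Here $H=B=2$, $\mathcal N=4$ and $\varsigma=1/48000$. Every sample has action $1$, so $\hat\mu(1)=1$, $\hat\mu(a)=\varsigma$ for $a\ne1$, and $x^1=8\hat\mu/A$.

The unconstrained $x$-update is $x^te^{h_xg_x^t}$. It changes only the first coordinate, and by (4) and (5) it multiplies that coordinate by at most $e^{19/\sqrt T}$. We claim that, for $t\le T\le(\log A)^2/38^2$,

$$
x^t(1)\le\frac8Ae^{19(t-1)/\sqrt T}\le\frac8{\sqrt A},\qquad x^t(a)=\frac{8\varsigma}A\quad(a\ne1).
$$

Any nonnegative vector of this form satisfies $x/\hat\mu\le1$, $\sum x/\hat\mu\le9$ and $\sum x\le2$, so it lies in $\mathcal X$. The constrained and unconstrained updates therefore coincide at each step, and the claim follows by induction.

Consequently, for $A\ge10^{10}$,

$$
\bar x(1)\le\frac8{\sqrt A}<4\varsigma\le\sum_{a\ne1}\bar x(a).
$$

Thus $\bar\pi(1)<1/2$, and $J_i^u(\bar\pi)=2\big(2\bar\pi(1)-1\big)<0$. ∎
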